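# Iterated-Logarithm Exploration in Unimodal Bandits: The Optimal Regret up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian bandits whose means are unimodal on a graph. The known regret lower bound $c(\nu)\log T$ involves only the neighbours of the best arm. Saber, Ménard and Maillard (2020) attain it while pulling the other arms $O(1)$ or $O(\log\log T)$ times, with guarantees that degrade when two sub-optimal means are close. We determine how small the regret can be for strategies free of this defect. On every graph and for almost every configuration, the optimal regret is an explicit combination of $\log T,\ \log\log T,\ \log\log\log T,\dots$, up to an additive constant. The coefficients come from a sequence of minimum vertex cuts. On a line, optimality requires pulling the arm at distance $k$ from the best one a number of times proportional to the $k$-fold iterated logarithm of $T$. A single strategy achieves this for all configurations on a line, and no other tree admits such a strategy.

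## 1. Introduction

A bandit configuration $\nu$ assigns a reward distribution with unknown mean $\mu_a$ to each arm $a$ of a finite set $\mathcal A$. A learner, who may randomize and does not know the horizon $T$, pulls one arm per round and observes an independent reward. Its regret $R(\nu,T)$ is the expected loss relative to always pulling the best arm. Lai and Robbins (1985) found the smallest coefficient of $\log T$ in the regret of consistent strategies. Less is known about the next terms. For unstructured problems, the upper bound of Honda and Takemura (2015) and the lower bound of Garivier, Ménard and Stoltz (2019) identify a second term of order $-\log\log T$, with constants that do not match.

**Structured configurations.** When the means obey known constraints, the coefficient of $\log T$ is the value of a linear program (Graves and Lai, 1997; Combes, Magureanu and Proutière, 2017). Its solution often gives zero weight to some arms, and then says only that these should be pulled $o(\log T)$ times. Jun and Zhang (2020) construct a hypothesis class in which such an arm needs $\Omega(\log\log T)$ pulls. Theirs is the closest earlier result on arms of zero weight that we know of.

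**Unimodal structure.** Let $G$ be a known connected graph on $\mathcal A$, with $K=|\mathcal A|\ge2$. Rewards are Gaussian with variance 1. Following Yu and Mannor (2011) and Combes and Proutière (2014), let $\mathcal D$ be the set of configurations that have a unique best arm $a^\star$, reachable from every arm by a path with strictly increasing means. We view $\mathcal D$ as an open subset of $\mathbb R^K$.

Combes and Proutière show that the optimal coefficient $c(\nu)$ of $\log T$ involves only the neighbours of $a^\star$. It is attained by their strategy OSUB, by unimodal Thompson sampling (Trinh et al., 2020), and by the strategies of Saber, Ménard and Maillard (2020, 2021). These results determine the optimal regret up to $o(\log T)$.

**Goal.** Saber et al. (2020) treat the remaining arms in two ways. IMED-UB and KLUCB-UB pull them $O(1)$ times in expectation. Their variant d-IMED-UB adds a second-order exploration of $O(\log\log T)$ pulls, for practical reasons. All three bounds contain a term of order $\epsilon^{-6}\log(1/\epsilon)$, where $\epsilon$ must be smaller than every difference of two means. Plain UCB has no such dependence on differences between sub-optimal arms. We ask how small the regret can be once this dependence is removed, and how much exploration away from $a^\star$ that takes.

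**Contributions.** Theorem 5 gives a lower bound $\Phi(\nu,T)-O(1)$ on every graph, where $\Phi$ is an explicit sum of iterated logarithms. It also shows that any departure from one explicit allocation of pulls costs a proportional amount of regret. Theorem 7 gives the matching upper bound. In particular, on a line, bounded exploration is too little for every arm, and second-order exploration is too much beyond distance two (Corollary 6). Proposition 9 shows that lines are the only trees on which one strategy matches the bound everywhere.

We borrow three classical tools. The normal mixture martingale is from Robbins (1970). The extra cost $\frac12\log y$ of collecting log-likelihood evidence $y$ against an unknown mean is known from sequential testing (Pollak and Siegmund, 1975; Pollak, 1978). The nesting of minimum cuts through submodularity goes back to Topkis (1978).

**Notations.** Let $\mu^\star=\mu_{a^\star}$, $\Delta_a=\mu^\star-\mu_a$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta_a$. With $N_a(T)$ the number of pulls of $a$, we have $R(\nu,T)=\sum_a\Delta_a\mathbb E_\nu[N_a(T)]$. The *weight* of $a\ne a^\star$ is
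$$w_a=\Delta_a/\mathrm{KL}(\mu_a|\mu^\star)=2/\Delta_a .$$
We set $w_{a^\star}=0$ and $w(U)=\sum_{a\in U}w_a$. The boundary $\partial U$ is the set of arms outside $U$ with a neighbour in $U$, and $\overline U=U\cup\partial U$. Thus $c(\nu)=w(\partial\{a^\star\})$. For $T\ge8$, let
$$L_1=\log T,\qquad L_{k+1}=\log\max(e,L_k),\qquad B_1=L_1,\qquad B_k=2L_k\quad(k\ge2),$$
and $L_\infty=B_\infty=0$. We write $L_k(T)$ when the horizon matters.

## 2. Regret lower bound

Terms beyond $\log T$ have to be studied under a guarantee that is uniform in $\nu$.

**Definition 1 (Uniformly consistent strategy).** A strategy is *uniformly consistent* if for every $H>0$ there is a constant $C$ such that, for all $\nu\in\mathcal D$ with means in $[-H,H]$ and all $T\ge2$,
$$\mathbb E_\nu[T-N_{a^\star}(T)]\le C\,\Delta_{\min}^{-2}\log T .$$

**Remark 2.** This is the uniform super-fast convergence of Garivier et al. (2019), required only on bounded sets. It holds for every sub-UCB strategy in the sense of Lattimore (2018). Since $\Delta_{\min}$ is attained at a neighbour of $a^\star$, it asks that the leading term of the bounds of Saber et al. (2020) control the sub-optimal pulls at all times, up to a constant factor. We do not claim that their three strategies satisfy it. Without uniformity the lower bound below is false (Remark 17).

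The bound is expressed through growing sets of arms.

**Definition 3 (Chain).** A *chain* rooted at $b$ is a sequence of sets with $U_1=\{b\}$ and $U_k\subset U_{k+1}\subset\overline{U_k}$, constant from index $K$ on. For $a\ne b$, with $\min\emptyset=\infty$, let
$$k(a)=\min\{k:a\in\overline{U_k}\},\qquad j(a)=\min\{k:a\in U_k\},$$
$$y_a(T)=B_{k(a)}-B_{j(a)},\qquad x_a(T)=y_a(T)+\tfrac12L_{k(a)+1}.$$

Note that $j(a)\ge k(a)+1$, and that $a\in\partial U_k$ exactly when $k(a)\le k<j(a)$.

**Definition 4 (Optimal chain).** For $\nu\in\mathcal D$, let $U_1=\{a^\star\}$ and
$$U_{k+1}=\operatorname{argmin}\{w(\partial U):U_k\subset U\subset\overline{U_k}\}.$$
We call $\nu$ *regular* if every minimizer is unique. The sets then grow strictly until they first repeat, and so form a chain. For this chain we put
$$n_a(\nu,T)=\frac{2x_a(T)}{\Delta_a^2},\qquad \Phi(\nu,T)=\sum_{a\ne a^\star}\Delta_a\,n_a(\nu,T).$$

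Each competitor satisfies $U=\overline{U_k}\setminus\partial U$, so a tie forces two different sets of arms to have equal weight. Regular configurations therefore form an open subset of $\mathcal D$ of full measure, on which the optimal chain is locally constant. With $W_k=w(\partial U_k)$ and $\overline{U_0}=\{a^\star\}$, summation by parts gives
$$\Phi(\nu,T)=c(\nu)\log T+\sum_{k=1}^K\Big[\tfrac12\,w\big(\overline{U_k}\setminus\overline{U_{k-1}}\big)-2(W_k-W_{k+1})\Big]L_{k+1}.\tag{1}$$

**Theorem 5 (Lower bound).** *Consider a uniformly consistent strategy. For Lebesgue-almost every $\nu\in\mathcal D$ there are $\gamma>0$ and $C<\infty$ such that, for infinitely many $T$,*
$$R(\nu,T)\ \ge\ \Phi(\nu,T)+\gamma\sum_{a\ne a^\star}\big|\mathbb E_\nu[N_a(T)]-n_a(\nu,T)\big|-C .$$

The idea is as follows. The learner must rule out every alternative in which a path leaving $a^\star$ is raised to $\mu^\star$ and its endpoint to $\mu^\star+h$. Definition 1 tolerates an error probability of about $1/(Th^2)$, so the path must supply evidence $\log T-2\log(1/h)$. For an endpoint pulled $n$ times, the critical $h$ is $1/n$. That arm thus earns a discount of $2\log n$, which the rarely pulled arms behind it do not share. The learner can give up the discount, or collect the missing $2\log n$ from the arms behind. In the second case those arms earn a discount of order $\log\log n$, and the choice repeats.

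On a line, weights strictly decrease away from $a^\star$. So every $\nu$ is regular and $U_k$ is the ball of radius $k-1$ around $a^\star$. For an arm at distance $k$,
$$n_a(\nu,T)=\frac2{\Delta_a^2}\times\begin{cases}L_1-\frac32L_2,&k=1,\\[2pt] 2L_k-\frac32L_{k+1},&k\ge2.\end{cases}\tag{2}$$
Theorem 5 then gives the following.

**Corollary 6 (Exploration on a line).** *Let $G$ be a line and consider a uniformly consistent strategy. For almost every $\nu$:*

1. *If $R-\Phi$ is bounded above, then $\mathbb E_\nu[N_a(T)]=n_a(\nu,T)+O(1)$ for all $a\neq a^\star$, along an infinite sequence of horizons.*
2. *If an arm at distance $k\ge2$ has $\mathbb E_\nu[N_a(T)]=o(L_k)$, then $\limsup_T(R-\Phi)/L_k>0$.*
3. *If an arm at distance at least 3 has $\liminf_T\mathbb E_\nu[N_a(T)]/L_2>0$, then $\limsup_T(R-\Phi)/L_2>0$.*

## 3. A matching strategy for unimodal bandits

### 3.1 The RELAY strategy

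RELAY takes as a parameter one chain rooted at each arm $b$. We write $y^b_a$ and $x^b_a$ for the quantities attached to that chain.

Pulls are made in three modes, called *test*, *exploitation* and *fallback*, whose rewards are stored separately. For the test rewards $X_{a,1},X_{a,2},\dots$ of arm $a$ and a level $\lambda$, define
$$S_{a,n}(\lambda)=\sum_{s=1}^n(\lambda-X_{a,s}),\qquad I_{a,n}(\lambda)=\frac{(S_{a,n}(\lambda))_+^2}{2(n+1)}-\frac12\log(n+1).$$
The index $I_{a,n}(\lambda)$ measures the evidence that $\mu_a<\lambda$. It is non-decreasing in $\lambda$. We write $m_a$ for the number of test pulls of $a$ since the start.

The fallback is a single copy of UCB (Auer, Cesa-Bianchi and Fischer, 2002), with its own clock $t$ and its own samples. Its index is $\hat\mu_a+\sqrt{6\log t/n}$ for an arm it has pulled $n\geq 1$ times, and $+\infty$ if $n=0$.

> **Algorithm 1: RELAY.** For each epoch $i=2,3,\dots$, with candidate $b_i$ and level $\lambda_i$ when $i\ge3$:
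>
> 1. **Test** (if $i\ge3$). An arm $a\ne b_i$ is *cleared* if $y_a^{b_i}(2^i)=0$, or if $I_{a,n}(\lambda_i)\ge y_a^{b_i}(2^i)$ for some $1\le n\le m_a$. Pull each $a\ne b_i$ in test mode until it is cleared or $m_a=i^2$.
> 2. **Exploit or fall back.** If $i\ge3$ and all arms $a\neq b_i$ are cleared, pull $b_i$ for $2^i$ rounds and set $b_{i+1}=b_i$. Otherwise run the fallback for $2^i$ more rounds, and let $b_{i+1}$ be the most pulled arm in its first $2^i$ rounds.
> 3. **Update.** Let $\lambda_{i+1}$ be the average of the first $\lceil2^i/K\rceil$ rewards of $b_{i+1}$ in the mode just used, minus $(i+1)^{-2}$.

Ties are broken by a fixed order.

### 3.2 Optimality up to an additive constant

**Theorem 7 (Upper bounds).** *Under RELAY with any chains, for all $\nu\in\mathcal D$ and $a\ne a^\star$,*
$$\mathbb E_\nu[N_a(T)]\le C_K(1+\Delta_a^{-2})\log T\qquad(T\ge2),\tag{3}$$
$$\mathbb E_\nu[N_a(T)]\le 2\,x_a^{a^\star}(T)/\Delta_a^2+C_\nu\qquad(T\ge8),\tag{4}$$
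*where $C_K$ depends only on $K$, and $C_\nu$ does not depend on $T$.*

**Corollary 8 (Optimality).** *RELAY is uniformly consistent. It satisfies $R(\nu,T)\le\Phi(\nu,T)+O(1)$ at every regular $\nu$ whose optimal chain is the one it uses at $a^\star$. On a line, RELAY with balls as chains satisfies this at every $\nu\in\mathcal D$.*

On any graph, each regular configuration thus has a neighbourhood throughout which one of finitely many strategies matches Theorem 5. In general, one strategy cannot serve for all configurations.

**Proposition 9 (Trees).** *Let $G$ be a tree. A uniformly consistent strategy with $\sup_T(R(\nu,T)-\Phi(\nu,T))<\infty$ for almost every $\nu$ exists if and only if $G$ is a line.*

Theorems 5 and 7 are proved in Sections 4 and 5, and Proposition 9 in Appendix B.

## 4. Analysis of the lower bound

We show that the evidence collected along each trajectory nearly satisfies the constraints of a linear program. That program has a sharp minimum, uniformly in $T$, which absorbs all the error terms.

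### 4.1 Notations

We use the coordinates $(\mu^\star,(\Delta_a)_{a\ne a^\star})$. A *box* $\mathcal B$ is a product of non-degenerate compact intervals, consisting of regular configurations with the same best arm and the same optimal chain. Let $J_a$ be the range of $\Delta_a$, and $\pi$ the uniform law on $\mathcal B$. The symbol $\mathbb E$ denotes $\int\mathbb E_\nu[\cdot]\,d\pi(\nu)$. In this section, $c,C>0$ may change from line to line. They may depend on $G$, the box and the strategy, but not on $T$.

Here $X_{a,n}$ is the $n$-th reward of arm $a$, and $S_{a,n}=\sum_{s\le n}(\mu^\star-X_{a,s})$. Write $N_a=N_a(T)$ and $S_a=S_{a,N_a}$, and set
$$Z_a=\Delta_aS_a-\tfrac12N_a\Delta_a^2,\qquad Y_a=\log\frac1{|J_a|}\int_{J_a}e^{\theta S_a-N_a\theta^2/2}\,d\theta .$$
By Wald's identity, $\mathbb E_\nu Z_a=\frac12\Delta_a^2\,\mathbb E_\nu N_a$. Hence
$$R(\nu,T)-\Phi(\nu,T)=\mathbb E_\nu\sum_{a\ne a^\star}w_a(Z_a-x_a).\tag{5}$$
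For a vector $v\ge0$ indexed by the sub-optimal arms, let $d_v(a)$ be the minimum of $v_{a_1}+\dots+v_{a_\ell}$ over simple paths $(a^\star,a_1,\dots,a_\ell=a)$. Set $d_v(a^\star)=0$.

### 4.2 Chains and a linear program

**Lemma 10 (Properties of chains).** *For any chain rooted at $b$, any $a\neq b$ and $T\ge8$:*

1. *$B_k$ is non-increasing in $k$. The function $y_a(T)$ is non-decreasing, $0\le y_a\le L_1$, and $y_a(2T)\le y_a(T)+2$.*
2. *If $k(a)<\infty$, then $\frac12L_{k(a)}-2\le y_a\le2L_{k(a)}$. In all cases, $|x_a-y_a-\frac12\log(1+y_a)|\le1$.*
3. *For every simple path $(b,a_1,\dots,a_\ell)$, we have $\sum_{r=1}^\ell y_{a_r}\ge\log T-2\log(2y_{a_\ell}+4)$.*

*Proof.* Let $f(x)=\log\max(e,x)$. This function is non-decreasing and $1/e$-Lipschitz. It satisfies $f(x)\le x$ for $x\ge1$ and $2f(x)\le x$ for $x\ge2$. Since $L_1\geq 2$ and $2/e<1$, point 1 follows.

Let $k=k(a)<\infty$. From $2f(x)\le x/2+2$ we get $y_a\ge L_k-2f(L_k)\ge L_k/2-2$, and clearly $y_a\le 2L_k$. So
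$$(1+y_a)/3\le\max(e,L_k)\le2y_a+4,$$
which gives point 2. If $k(a)=\infty$, then $x_a=y_a=0$. In both cases $B_{j(a)}\le2\log(2y_a+4)$.

Finally, put $a_0=b$ and $j(b)=1$. Adjacency gives $k(a_r)\le j(a_{r-1})$, so $y_{a_r}\ge B_{j(a_{r-1})}-B_{j(a_r)}$. Summing over $r$ proves point 3. ∎

**Lemma 11 (Sharp minimum).** *There is $\gamma_1>0$ such that the following holds for all $\nu\in\mathcal B$ and $T\ge8$. If $v\ge0$ and $d_v(a)\ge B_1-B_{k(a)+1}$ for all $a\ne a^\star$, then*
$$\sum_{a\neq a^\star}w_a(v_a-y_a)\ge\gamma_1\|v-y\|_1 .$$

*Proof.* We first show that $U_k$ is the unique minimizer of $w(\partial U)$ among *all* sets with $a^\star\in U\subset\overline{U_{k-1}}$. This is trivial for $k=1$. Let $k\geq 2$ and let $U$ be such a set with $w(\partial U)\le W_k$. The function $w(\partial U)=w(\overline U)-w(U)$ is submodular, so
$$w(\partial(U\cup U_{k-1}))+w(\partial(U\cap U_{k-1}))\le W_k+W_{k-1}.$$
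The first term is at least $W_k$ by definition, and the second is at least $W_{k-1}$ by induction. Both are therefore equalities. Uniqueness gives $U\cup U_{k-1}=U_k$ and $U\cap U_{k-1}=U_{k-1}$, so $U=U_k$. By compactness there is $\gamma_0>0$ such that every other such set has $w(\partial U)\ge W_k+\gamma_0$, for all $\nu\in\mathcal B$ and $k\le K+1$.

For $s\in[0,B_1)$, let
$$\kappa(s)=\max\{k\le K+1:s<B_k\},\qquad U(s)=\{a:B_1-d_v(a)>s\}.$$
The set $U(s)$ contains $a^\star$. Any other $a\in U(s)$ has $s<B_{k(a)+1}$, so $k(a)\le\kappa(s)-1$. Thus $U(s)\subset\overline{U_{\kappa(s)-1}}$.

Let $\ell_a$ be the Lebesgue measure of $\{s:a\in\partial U(s)\}$. For a neighbour $a'$ of $a$ we have $d_v(a)\le d_v(a')+v_a$. So $a\in\partial U(s)$ implies $0\le s-(B_1-d_v(a))<v_a$, and hence $\ell_a\le v_a$. On the other hand,
$$\{s:a\in\partial U_{\kappa(s)}\}=[B_{j(a)},B_{k(a)})$$
has measure $y_a$.

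Let $\beta$ be the measure of $\{s:U(s)\ne U_{\kappa(s)}\}$. Then $|\ell_a-y_a|\le\beta$, and so $\|v-y\|_1\le\sum_a(v_a-\ell_a)+K\beta$. Moreover,
$$\sum_aw_a(v_a-y_a)=\sum_aw_a(v_a-\ell_a)+\int_0^{B_1}\big(w(\partial U(s))-W_{\kappa(s)}\big)ds\ \ge\ \sum_aw_a(v_a-\ell_a)+\gamma_0\beta .$$
The weights of sub-optimal arms are bounded below on $\mathcal B$, which proves the lemma. ∎

### 4.3 Empirical lower bounds

The next lemma accounts for the gaps being unknown.

**Lemma 12 (Cost of unknown gaps).** *The variable $\zeta_a=\big(Y_a+\frac12\log(1+N_a)-Z_a\big)_+$ satisfies $\mathbb E\zeta_a\le C$.*

*Proof.* Given $\mu^\star$ and the history up to $T$, the gap $\Delta_a$ has density
$$q(\theta)=|J_a|^{-1}e^{\theta S_a-N_a\theta^2/2-Y_a}\quad\text{on }J_a .$$
Let $\hat q=q(\hat\theta)$ be its maximum. Integrating $q(\theta)\le\hat q\,e^{-N_a(\theta-\hat\theta)^2/2}$ over $J_a$ gives $\hat q\ge c\sqrt{1+N_a}$. Since $Z_a-Y_a=\log(|J_a|q(\Delta_a))$, we obtain $\zeta_a\le C+\log(\hat q/q(\Delta_a))$.

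By log-concavity,
$$\int_{J_a}\sqrt{\hat q\,q(\theta)}\,d\theta\le\int_{J_a}q\big((\theta+\hat\theta)/2\big)d\theta\le2 .$$
So $\sqrt{\hat q/q(\Delta_a)}$ has conditional mean at most 2. Jensen's inequality concludes. ∎

Fix $M_0\ge1$ and an integer $m\ge2$. Put $M_a=M_0L_{k(a)}(4^m)$ if $k(a)<\infty$, and $M_a=M_0$ otherwise.

**Lemma 13 (Empirical lower bounds).** *For a uniformly consistent strategy, there are a horizon $T\in(2^m,4^m]$, a random variable $\Xi\ge1$ with $\mathbb E\Xi\le C$, and a random vector $v\ge1$ such that, for all $a\ne a^\star$,*
$$\big|Z_a-v_a-\tfrac12\log v_a\big|\le C\,\Xi,\tag{6}$$
$$d_v(a)\ge\log T-2\log M_a-C_1v_a/M_a .\tag{7}$$
*The constants $C$ and $C_1$ depend on neither $m$ nor $M_0$.*

*Proof.* **Step 1: alternatives.** Let $P=(a^\star,a_1,\dots,a_\ell)$ be a simple path with $\ell\geq 1$, and let $h_P=1/M_{a_\ell}\le1$. Define $\nu^P$ from $\nu$ by giving mean $\mu^\star$ to $a_1,\dots,a_{\ell-1}$ and mean $\mu^\star+h_P$ to $a_\ell$.

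If we add $r\eta$ to the mean of $a_r$ for each $r<\ell$, with $\eta>0$ small, we obtain an element of $\mathcal D$. Indeed, from any arm one can follow its former increasing path until it meets $P$, and then follow $P$ to $a_\ell$. As $\eta\to0$, the minimal gap of this configuration tends to $h_P$. Expected numbers of pulls at a fixed horizon are continuous in the means, so Definition 1 gives
$$\mathbb E_{\nu^P}[N_{a^\star}(4^m)]\le C\,m\,h_P^{-2}.\tag{8}$$

**Step 2: choice of the horizon.** Let $A_i$ be the event that $a^\star$ is pulled at least $2^{i-2}$ times during the rounds in $(2^{i-1},2^i]$. These intervals are disjoint, so (8) yields
$$\sum_{i=m+1}^{2m}2^ih_P^2\,\mathbb P_{\nu^P}(A_i)\le Cm .$$
Integrate over $\pi$ and sum over the finitely many paths. For some $i\in(m,2m]$, the horizon $T=2^i$ and the event $A=A_i$ then satisfy
$$\sum_PTh_P^2\int\mathbb P_{\nu^P}(A)\,d\pi(\nu)\le C.\tag{9}$$
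Definition 1 and Markov's inequality also give $\mathbb P_\nu(A^c)\le C\log T/T$ for $\nu\in\mathcal B$.

**Step 3: change of measure.** Condition on $\mu^\star$ and on the gaps of the arms outside $P$. These determine $\nu^P$. The conditional law of the history has density $e^{\Lambda_P}$ with respect to its law under $\nu^P$, where
$$\Lambda_P=\sum_{r=1}^\ell Y_{a_r}+h_PS_{a_\ell}+\tfrac12h_P^2N_{a_\ell}.$$
Let $\xi_P=(\log(Th_P^2)-\Lambda_P)_+$. Since $x_+\le e^x$,
$$\mathbb E[\mathbf 1_A\xi_P]\le Th_P^2\,\mathbb E[\mathbf 1_Ae^{-\Lambda_P}]=Th_P^2\int\mathbb P_{\nu^P}(A)\,d\pi(\nu).$$
Now define
$$\Gamma=1+\sum_{a\ne a^\star}\sup_{n\ge0}\big(|S_{a,n}-n\Delta_a|-n\Delta_a/4\big),$$
$$\Xi=\Gamma+\sum_{a\neq a^\star}\zeta_a+\mathbf 1_A\sum_P\xi_P+\mathbf 1_{A^c}\log T .$$
By the exponential maximal inequality, each supremum in $\Gamma$ exceeds $x>0$ with probability at most $2e^{-\Delta_ax/2}$. Together with Lemma 12 and Step 2, this gives $\mathbb E\Xi\le C$.

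**Step 4: the vector $v$.** By the definition of $\Gamma$,
$$|Z_a-N_a\Delta_a^2/2|\le N_a\Delta_a^2/4+\Delta_a\Gamma,\qquad S_a\le\tfrac54N_a\Delta_a+\Gamma .$$
Set $v_a=Z_a-\frac12\log(1+N_a)+C_0\Xi$, with $C_0$ a large constant depending only on the box. Then
$$v_a\ge Y_a+\Xi,\qquad cN_a+\Xi\le v_a\le C(N_a+\Xi),\qquad S_a+N_a\le C_1v_a .$$
The middle bounds give $v_a\geq 1$ and $|\log v_a-\log(1+N_a)|\le C\Xi$. This proves (6).

On $A^c$ we have $v_a\ge\log T$, and (7) is immediate. On $A$, every path $P$ ending at $a$ satisfies
$$\sum_rv_{a_r}\ge\sum_rY_{a_r}+\xi_P\ge\Lambda_P+\xi_P-h_P(S_a+N_a)\ge\log(Th_P^2)-C_1h_Pv_a .$$
Since $h_P=1/M_a$, this proves (7). ∎

### 4.4 Lower bound on the regret

*Proof of Theorem 5.* Take $T$, $\Xi$ and $v$ from Lemma 13, and let $\delta=\|v-y\|_1$. We have $T\le4^m\le T^2$ and $L_k(T^2)\le2L_k(T)$. So when $k(a)<\infty$,
$$M_0L_{k(a)}\le M_a\le2M_0L_{k(a)}.$$
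With Lemma 10, this gives $v_a/M_a\le(2+\delta)/M_0$ for every $a\neq a^\star$. Hence (7) implies
$$d_v(a)\ge B_1-B_{k(a)+1}-u,\qquad u=2\log(2M_0)+C_1(2+\delta)/M_0 .$$
Adding $u$ to every coordinate of $v$ therefore produces a vector to which Lemma 11 applies. We obtain
$$\sum_aw_a(v_a-y_a)\ge\gamma_1\delta-\big(w(\mathcal A)+\gamma_1K\big)u .$$
Fix $M_0$, independently of $m$, so large that the right side is at least $\gamma_1\delta/2-C$ throughout $\mathcal B$.

Since $v_a\ge1$, we have $|\log v_a-\log(1+y_a)|\le\log(2+\delta)$. By (6) and Lemma 10,
$$|(Z_a-x_a)-(v_a-y_a)|\le\tfrac12\log(2+\delta)+C\Xi .$$
The logarithm is at most any fixed positive multiple of $\delta$, plus a constant. Consequently
$$\sum_aw_a(Z_a-x_a)\ge\frac{\gamma_1}4\,\delta-C\Xi,\qquad\sum_a|Z_a-x_a|\le2\delta+C\Xi .$$
By (5), for every $\nu\in\mathcal B$,
$$R(\nu,T)\ge\Phi(\nu,T)+\frac{\gamma_1}8\sum_{a\ne a^\star}\mathbb E_\nu|Z_a-x_a|-e_m(\nu),\tag{10}$$
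where $e_m(\nu)=C\,\mathbb E_\nu\Xi\ge0$ and $\sup_m\int e_m\,d\pi<\infty$.

By Fatou's lemma, $\liminf_me_m(\nu)<\infty$ for almost every $\nu\in\mathcal B$. Also,
$$\mathbb E_\nu|Z_a-x_a|\ge\tfrac12\Delta_a^2\,\big|\mathbb E_\nu N_a-n_a(\nu,T)\big| .$$
Countably many boxes cover the regular configurations, and the theorem follows. ∎

## 5. RELAY finite time analysis

### 5.1 Notations

We draw the rewards from independent i.i.d. tables, one for each arm and mode. The fallback's trajectory is then defined for all its rounds, whether or not they are played. Constants $C_K$ depend only on $K$. Constants $C_\nu,c_\nu>0$ may also depend on $\nu$.

For $\Delta>0$ and $y\ge0$, let $\sigma_a(\Delta,y)$ be the first $n\ge1$ such that
$$\Delta\,S_{a,n}(\mu_a+\Delta)-\tfrac12(n+1)\Delta^2-\tfrac12\log(n+1)\ge y .$$
This time controls the length of tests, because for every $\lambda$
$$I_{a,n}(\lambda)\ge\Delta\,S_{a,n}(\lambda)-\tfrac12(n+1)\Delta^2-\tfrac12\log(n+1).\tag{11}$$

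### 5.2 Bounds for the tests and the fallback

The next two lemmas are proved in Appendix A.

**Lemma 14 (Tests).** *For $h\ge0$ and $y>0$,*
$$\mathbb P_\nu\big(\exists n\ge1:I_{a,n}(\mu_a-h)\ge y\big)\le\sqrt2\,\exp\big(-y-\tfrac13(hy)^{2/3}\big).\tag{12}$$
*For $\Delta>0$ and $y\ge0$,*
$$\tfrac12\Delta^2\,\mathbb E_\nu\sigma_a(\Delta,y)\le y+\tfrac12\log(y+2)+2\log_+(1/\Delta)+2\Delta^2+10.\tag{13}$$

**Lemma 15 (Fallback).** *There is a random variable $Q$ with $\mathbb E_\nu Q\le4K$ such that, for all $n\geq 1$ and $a\ne a^\star$, the fallback pulls $a$ at most $1+24\Delta_a^{-2}\log n+Q$ times in its first $n$ rounds.*

### 5.3 Reliable candidates and levels

For $i\geq 3$, let $F_i=\{\mu_{b_i}-2i^{-2}\le\lambda_i\le\mu_{b_i}\}$. The average that defines $\lambda_i$ is one of $2K$ fixed averages of table entries. Therefore
$$\mathbb P_\nu(F_i^c)\le4K\exp\big(-2^{i-2}/(Ki^4)\big)\le C_K4^{-i}.\tag{14}$$
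Let $p_i(b)$ be the probability that epoch $i$ exploits arm $b$.

**Lemma 16 (Reliable candidates).** *For $b\ne a^\star$ and $i\ge3$,*
$$p_i(b)\le C_K2^{-i}(1+\Delta_b^{-2}),\qquad\mathbb P_\nu(b_i=b)\le C_K\,i\,2^{-i}(1+\Delta_b^{-2}).$$
*Moreover, $\sum_i2^ip_i(b)<\infty$.*

*Proof.* Let $(b,a_1,\dots,a_\ell=a^\star)$ be a path with increasing means. Put $h_r=\mu_{a_r}-\mu_b>0$ and $y_r=y^b_{a_r}(2^i)$.

Suppose $F_i$ holds and epoch $i$ exploits $b$. Then each $a_r$ with $y_r>0$ has $I_{a_r,n}(\mu_b)\ge y_r$ for some $n$. These events concern different tables, so they are independent. By (12), (14) and point 3 of Lemma 10,
$$p_i(b)\le C_K4^{-i}+2^{K/2}\,2^{-i}(2y_\ell+4)^2\exp\Big(-\frac13\sum_r(h_ry_r)^{2/3}\Big).$$

Keep only the term $r=\ell$, for which $h_\ell=\Delta_b$. This gives the first claim, since $\sup_{y\ge0}y^2e^{-(\Delta y)^{2/3}/3}$ is a constant multiple of $\Delta^{-2}$.

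Now keep only the term $r=1$. Lemma 10 gives $y_1\ge\frac12i\log2-2$ and $y_\ell\le i$. So $2^ip_i(b)\le C_\nu i^2e^{-c_\nu i^{2/3}}$, which is summable.

Finally, $b_i=b$ requires either that epoch $i-1$ exploit $b$, or that the fallback pull $b$ at least $2^{i-1}/K$ times in its first $2^{i-1}$ rounds. The first claim, Lemma 15 and Markov's inequality give the remaining bound. ∎

### 5.4 Upper bounds on the numbers of pulls

*Proof of Theorem 7.* Only epochs $i\le i_T=\lfloor\log_2T\rfloor+1$ start by time $T$. During epoch $i$ we always have $m_a\le i^2$.

**Proof of (3).** We may assume $\Delta_a\ge T^{-1/2}$, since otherwise $N_a(T)\le T\le\Delta_a^{-2}$. Lemma 15 bounds the fallback pulls as required. The expected number of exploitation pulls is at most $\sum_{i\le i_T}2^ip_i(a)$, which Lemma 16 bounds as required. For the test pulls we distinguish three kinds of epochs.

- If $i^2<8/\Delta_a$, the epoch ends with $m_a\le8/\Delta_a$.
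- If $F_i$ fails or $\Delta_{b_i}>\Delta_a/2$, the epoch adds at most $i^2$ pulls. By (14) and Lemma 16, all such epochs together add at most $C_K(1+\Delta_a^{-2})$ pulls in expectation.
- In any other epoch, $\lambda_i\ge\mu_a+\Delta_a/4$ and the threshold is at most $i_T$. By (11), arm $a$ gets no test pull once $m_a\ge\sigma_a(\Delta_a/4,i_T)$.

By (13) and $\log_+(1/\Delta_a)\le\log T$, this last time has expectation at most $C_K(1+\Delta_a^{-2})\log T$. This proves (3).

**Proof of (4).** Write $y_a=y_a^{a^\star}$. By Lemma 16, the expected number of exploitation pulls of $a$ is bounded.

Call epoch $i\geq 3$ *good* if $F_i$ holds and $b_i=a^\star$. It fails to be good with probability at most $C_\nu i2^{-i}$. In a good epoch,
$$S_{a,n}(\lambda_i)\ge S_{a,n}(\mu^\star)-2\quad\text{for all }n\le i^2 .$$
By (11), arm $a$ is then cleared as soon as
$$m_a\ge\sigma_a\big(\Delta_a,\ y_a(2^i)+2\Delta_a\big).\tag{15}$$
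For $i\le i_T$, Lemma 10 gives $y_a(2^i)\le y_a(T)+2$. So the number of test pulls of $a$ up to time $T$ is at most
$$\sigma_a\big(\Delta_a,\ y_a(T)+2+2\Delta_a\big)+\sum_{i\geq 3}i^2\,\mathbf 1\{\text{epoch $i$ is not good}\}.$$
By (13) and point 2 of Lemma 10, its expectation is at most $2x_a^{a^\star}(T)/\Delta_a^2+C_\nu$.

It remains to bound the fallback pulls. By (15), a good epoch $i$ falls back only if $\sigma_{a'}(\Delta_{a'},i+2\Delta_{a'})>i^2$ for some $a'\ne a^\star$. The Gaussian tail bound at $n=i^2$ shows that this has probability at most $C_\nu e^{-c_\nu i^2}$. Hence the last epoch $\tau$ that falls back satisfies
$$\mathbb E_\nu\tau\le2+C_\nu\sum_{i\geq 3}i\big(i2^{-i}+e^{-c_\nu i^2}\big)<\infty .$$
The fallback plays at most $2^{\tau+1}$ rounds in total. By Lemma 15, it pulls $a$ at most $1+24\Delta_a^{-2}(\tau+1)+Q$ times, which has finite expectation. ∎

**Remark 17 (Uniformity is needed).** Run RELAY with threshold $L_1-\sqrt{L_1}$ for the neighbours of the candidate and 0 for the other arms. For $b\neq a^\star$, apply (12) to a better neighbour of $b$. This gives $2^ip_i(b)\le C_\nu e^{\sqrt i-c_\nu i^{2/3}}$, which is still summable, and so $\mathbb P_\nu(b_i=b)\le C_\nu i2^{-i}$. The proof of (4) then gives, for every $\nu\in\mathcal D$,
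$$R(\nu,T)\le c(\nu)\big(L_1-\sqrt{L_1}+\tfrac12L_2\big)+C_\nu .$$
A strategy that is only required to be consistent can thus beat every bound of the form (1).

## 6. Examples

**A line.** The fixed configuration in the experiments of Saber et al. (2020) has eleven arms, with means $0,0.2,\dots,1,\dots,0.2,0$. Here $W_k=20/k$ for $k\le5$, and
$$\Phi=20L_1-10L_2-\tfrac53L_3+\tfrac12L_5-6L_6 .$$

**A cycle.** Place arms $0,\dots,4$ in this order on a cycle, with $\Delta_a=a$. The optimal chain is $\{0\}\subset\{0,1\}\subset\{0,1,2,4\}\subset\mathcal A$, and
$$\Phi=\tfrac52L_1-\tfrac34L_2-\tfrac76L_3-L_4 .$$
Arms 2 and 3 are both at distance two from the best arm. Yet $n_2$ is of order $\log\log T$, while $n_3$ is of order $\log\log\log T$. On a general graph, distance alone does not determine the order of exploration.

## Conclusion

Under a uniform guarantee of UCB type, the optimal regret of a Gaussian unimodal bandit is $\Phi(\nu,T)+O(1)$ on every graph. The upper bound holds at all horizons. The lower bound holds for almost every configuration, at infinitely many horizons. The bounded and second-order explorations of Saber et al. (2020) are two scales in a hierarchy that, on a line, has one scale for each distance.

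The result describes the structure of optimal exploration. The deeper iterated logarithms are invisible at practical horizons, and we have not optimized the additive constants. Two questions remain open: what happens at non-regular configurations, and how much a single strategy must lose on graphs where the optimal chain has to be learned.

## Appendix A. Concentration lemmas

*Proof of Lemma 14.* Write $S_n=S_{a,n}(\mu_a)$. Mixing the martingales $e^{\theta S_n-n\theta^2/2}$ over $\theta\sim\mathcal N(0,2)$ gives the mean-one martingale
$$\mathcal M_n=(2n+1)^{-1/2}\exp\big(S_n^2/(2n+1)\big).$$
If $I_{a,n}(\mu_a-h)\ge y$, then $S_n\ge g+nh$, where $g=\sqrt{(n+1)(2y+\log(n+1))}$. Hence
$$\log \mathcal M_n\ge\frac{g^2+2gnh}{2n+1}-\frac12\log(2n+2)\ge y-\frac12\log2+\frac13\Big(\frac yn+h\sqrt{ny}\Big).$$
The last bracket is at least $(y/n)^{1/3}(h\sqrt{ny})^{2/3}=(hy)^{2/3}$. Ville's inequality, $\mathbb P(\sup_n\mathcal M_n\ge x)\le1/x$, gives (12).

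For (13), let $\rho=\max(1,(y+2)/\Delta^2)$. Then $\log(n+1)\le\log\rho+n/\rho$. So $\sigma_a(\Delta,y)$ is at most the first time the random walk
$$\Delta S_{a,n}(\mu_a+\Delta)-\tfrac12n\Delta^2-n/(2\rho)$$
exceeds $y+\frac12\Delta^2+\frac12\log\rho$. Its increments have variance $\Delta^2$, and their mean $d$ satisfies
$$\frac{\Delta^2}2\cdot\frac{y+1}{y+2}\le d\le\frac{\Delta^2}2 .$$
Lorden (1970, Theorem 1) states that, for i.i.d. increments $\xi$ of mean $d>0$, the expected overshoot of any non-negative level is at most $\mathbb E[\xi_+^2]/d$. Here this is at most $4+\Delta^2/2$. Wald's identity then gives
$$\tfrac12\Delta^2\,\mathbb E_\nu\sigma_a(\Delta,y)\le\Big(1+\frac1{y+1}\Big)\Big(y+\tfrac12\log(y+2)+\log_+(1/\Delta)+\Delta^2+4\Big),$$
which implies (13). ∎

*Proof of Lemma 15.* This is the argument of Auer et al. (2002). Call round $t$ of the fallback *bad* if, for some arm and some $n\le t$, the average of its first $n$ fallback rewards is more than $\sqrt{6\log t/n}$ away from its mean. This has probability at most $2Kt^{-2}$. So the total number $Q$ of bad rounds has mean at most $4K$. In any other round, an arm $a\ne a^\star$ with $n\ge1$ earlier pulls is chosen only if $2\sqrt{6\log t/n}\ge\Delta_a$. ∎

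## Appendix B. Proof of Proposition 9

Corollary 8 covers lines. Otherwise, let $b$ be a vertex of degree at least 3, and root the tree at a neighbour $a^\star$ of $b$. Let $\mathcal F$ be the set of strict descendants of $b$, and let $a$ be a child of $b$. On a tree, the minimization in Definition 4 separates over the boundary arms. A boundary arm is absorbed exactly when its weight exceeds the total weight of its children.

Let $\mathcal O$ be the set of regular configurations with best arm $a^\star$, with $\Delta_b<1$, and in which the children of $b$ outweigh $b$. This set is open. It is non-empty because $b$ has at least two children. On $\mathcal O$, the arm $b$ is never absorbed, so $n_{a'}(\nu,T)=0$ for all $a'\in\mathcal F$.

For $\nu\in\mathcal O$, define $\nu'\in\mathcal D$ by lowering all the means in $\mathcal F$ by $K$. Under $\nu'$, the arm $b$ outweighs its children. So $k(a)=2$ and $x_a(T)\to\infty$ whenever $\nu'$ is regular.

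Suppose a strategy as in the statement exists. The map $\nu\mapsto\nu'$ is a translation. We can therefore choose $\nu\in\mathcal O$ such that each of $\nu$ and $\nu'$ is regular, has $R-\Phi$ bounded above, and satisfies (10) with $\liminf_me_m<\infty$.

At $\nu$, inequality (10) and the monotonicity of the counts in $T$ give
$$D:=\sup_T\sum_{a'\in\mathcal F}\mathbb E_\nu[N_{a'}(T)]<\infty .$$
Thus $\mathbb P_\nu(N_a(T)\le2D)\ge1/2$ for all $T$. Also, the Kullback–Leibler divergence from the law of the history under $\nu$ to its law under $\nu'$ is at most $K^2D/2$. By data processing, there is $p>0$ with $\mathbb P_{\nu'}(N_a(T)\le2D)\ge p$ for all $T$.

On that event, $|Z_a|$ is bounded by an integrable variable that does not depend on $T$. Hence
$$\mathbb E_{\nu'}|Z_a-x_a|\ge p\,x_a(T)-O(1)\to\infty .$$
By (10), $R-\Phi$ is unbounded above at $\nu'$, a contradiction. ∎
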